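# The critical sample size for learning with Lipschitz and convex losses on localized bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinot, Lecué and Lerasle showed that, for the quantile loss and histograms with $d$ bins, minmax median-of-means (MOM) estimators recover the oracle at the rate $d/N$ in squared $L_2$ norm when $N\gtrsim d^2$. We determine how far this condition can be relaxed. As in their work, the model may be misspecified, and the conditional risk is strongly convex in a fixed neighbourhood of the oracle.

For every coercive, Lipschitz and convex regression loss, and $N\gtrsim d\log d$, the minimax rate at constant confidence for the worst convex class of histograms is $d/N+d^3/N^2$. Hence $N\gtrsim d^2$ is necessary for the rate $d/N$, whatever the estimator, although the excess risk is $O(d/N)$ throughout.

For the absolute loss and bounded $s$-Hölder conditional densities, $0\le s\le1$, the rate for the worst linear class is $d/N+d(d/N)^{2+2s}$ up to logarithms, once $N/d$ exceeds a power of $\log N$. Up to logarithms, the critical sample size is then $d^2$ for bounded densities and $d^{4/3}$ for Lipschitz densities. The upper bounds hold for all localized bases.

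## 1 Introduction

Let $(X_i,Y_i)_{i=1}^N$ be independent copies of a pair $(X,Y)\in\mathcal X\times\mathbb R$ with law $P$, and let $\mu$ be the law of $X$. We consider losses $\ell_f(x,y)=\rho(y-f(x))$, where $\rho$ is convex, $L$-Lipschitz and tends to $+\infty$ at $\pm\infty$. The quantile and Huber losses are of this form. Given a class $F$, the goal is to estimate the oracle $f^*$, which minimizes the risk $R(f)=P(\ell_f-\ell_0)$ over $F$. The oracle need not minimize the risk over all functions.

The classes studied here lie in the span of a localized basis, in the sense of [1].

**Assumption 1.** The functions $\varphi_1,\dots,\varphi_d$ are orthonormal in $L_2(\mu)$, and $\sum_j|\varphi_j(x)|\le\kappa\sqrt d$ for all $x$, where $\kappa\ge1$. The class $F$ is a closed convex subset of their span $V$.

The basic example, with $\kappa=1$, is the space $\mathcal H_d$ of histograms on $d$ equal bins of $[0,1]$, with $X$ uniform. The second assumption concerns the conditional risk $R_x(z)=\mathbb E[\rho(Y-z)-\rho(Y)\mid X=x]$.

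**Assumption 2.** The oracle $f^*$ exists. There is $\alpha>0$ such that, for every $x$, the function $z\mapsto R_x(z)-\alpha z^2/2$ is convex on $[f^*(x)-1,f^*(x)+1]$.

For the quantile loss, this holds when the conditional density of $Y$ is at least $\alpha$ on that interval. It covers Assumptions 10 and 11 of Chinot, Lecué and Lerasle [8], with a window of constant width.

Saumard [17] observed that the small ball method gives suboptimal rates on localized bases. The local Bernstein condition of [8] avoids this loss and yields the rate $d/N$. For histograms, however, it is verified only when $N\gtrsim d^2$, and the authors describe their answer as partial [8, Section 5.1].

Quadratic conditions also appear elsewhere. Up to logarithms, $N\gg d^2$ is required for series quantile regression in [2] and for general partitioning-based M-estimators in [6]. A comparable condition arises for self-concordant losses in [16]. Almost linear sample sizes are known to suffice for least squares [3], for bases that decouple across cells [6], and under suitable sub-Gaussian assumptions [16]. This suggests that the quadratic condition might come from the proofs.

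We show that, in the setting of [8], it comes from the problem. The table gives the minimax squared $L_2$ error for the worst class $F\subset\mathcal H_d$ of each type, with $\alpha$ a small constant. The first line is exact up to constants for $N\gtrsim d\log d$. The other lines concern the absolute loss, assume $N\gtrsim d\log^6N$, and hold up to logarithms.

| Class | Conditional density | Rate | Sample size needed for the rate $d/N$ |
|---|---|---|---|
| convex | unrestricted, or Gaussian mixtures | $d/N+d^3/N^2$ | $d^2$ |
| linear | bounded | $d/N+d^3/N^2$ | $d^2$ |
| linear | bounded, $s$-Hölder, $s\le1$ | $d/N+d(d/N)^{2+2s}$ | $d^{(2+2s)/(1+2s)}$ |
| linear | bounded, Lipschitz | $d/N+d^5/N^4$ | $d^{4/3}$ |

The lower bounds hold with a known uniform design, without outliers, and for estimators that may lie outside $F$. They use misspecified distributions and classes that depend on $N$. They therefore say nothing about the nearly well-specified models of [2, 6].

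The extra term is due to the Lipschitz property. Moving a function by $H$ on one bin changes its risk by at most $LH/d$, while the squared $L_2$ distance is $H^2/d$. An uncertainty of $d/N$ in the risk thus leaves room for $H\asymp d^2/N$. In our constructions, the uncertainty from all the other bins is transferred to a single one.

Section 2 bounds the errors of empirical risk minimizers (ERM) and minmax MOM estimators below $N=d^2$. Section 3 gives the matching lower bound, and Section 4 treats linear classes. The proofs are in Appendices A to D.

**Notations.** We assume $N,d\ge2$. The norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to $\mu$. The excess loss is $\mathcal L_f=\ell_f-\ell_{f^*}$, and $P_I$ is the empirical measure of the data indexed by $I$. The $\sigma_i$ are independent Rademacher variables. The constants $c,C>0$ may change from line to line, and depend only on the parameters named in the relevant theorem. Minimizers are chosen measurably.

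## 2 ERM and minmax MOM estimators below the quadratic threshold

This section extends the guarantees of [8] to $N\gtrsim d\log d$. For a partition of the sample into $K$ blocks $B_1,\dots,B_K$ of equal size, the minmax MOM estimator is
$$\hat f_K\in\operatorname*{argmin}_{f\in F}\ \sup_{g\in F}\ \operatorname{Median}_{k\le K}P_{B_k}(\ell_f-\ell_g).$$

**Theorem 1.** *Grant Assumptions 1 and 2. There are constants $c,C$, depending only on $\alpha,\kappa,L$, such that the following holds when $N\ge Cd\log d$.*

*(a) With probability at least $0.99$, every ERM $\hat f$ satisfies*
$$P\mathcal L_{\hat f}\le C\frac dN,\qquad \|\hat f-f^*\|_2^2\le C\Big(\frac dN+\frac{d^3}{N^2}\Big).$$

*(b) Suppose that the data indexed by a fixed set $\mathcal O$ are replaced by arbitrary outliers. Let $7|\mathcal O|/3\le K\le cN/d$ and $\Delta=(d+K)/N$. With probability at least $1-e^{-K/2016}$,*
$$P\mathcal L_{\hat f_K}\le C\Delta,\qquad \|\hat f_K-f^*\|_2^2\le C(\Delta+d\Delta^2).$$

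The proof, in Appendix A, evaluates the complexity parameter of [8, Theorem 4], which is localized by the excess risk. It uses the Huber-type distance that Madrid Padilla and Chatterjee [13] used for quantile sequence models.

## 3 A matching lower bound for convex classes

This section shows that no estimator improves on the $L_2$ bound of Theorem 1(a).

**Theorem 2.** *There are $\alpha,c>0$, depending only on $\rho$, with the following property. For all $N\ge d\ge200$, there is a polytope $F\subset\mathcal H_d$ such that, for every estimator $\hat f$ with values in $L_2$, some distribution $P$ with uniform design satisfies Assumption 2 and*
$$P^{\otimes N}\Big(\|\hat f-f^*\|_2^2\ge c\Big(\frac dN+\frac{d^3}{N^2}\Big)\Big)\ge\frac13 .$$
*Under $P$, the output is Gaussian with variance one on all bins but one. On that bin it is a known mixture of two such Gaussians.*

The proof is in Appendix B. The oracle carries a codeword on $d-1$ bins and a one-bit hash of this codeword on the remaining bin. The sample does not identify the codeword, so the hash is nearly unpredictable. This step is the principle of the leftover hash lemma [10].

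Theorems 1 and 2 show that ERM, and minmax MOM estimators with $K$ a large constant, are worst-case optimal for all $N\gtrsim d\log d$. For $d\log d\ll N\lesssim d^{3/2}$, their excess risk tends to zero, but no estimator is uniformly consistent in $L_2$.

Theorem 2 also shows that the radius in the local Bernstein condition of [8] cannot be reduced. By (2) below, in this example $\|f-f^*\|_2^2\le(2/\alpha)P\mathcal L_f$ whenever $\|f-f^*\|_2\le d^{-1/2}$. Write $r=\sqrt{d/N}$ and $\lambda=d/\sqrt N$. The Bernstein condition then holds up to the radius $r/\lambda$, and every estimator can incur an $L_2$ error of order $\lambda r$.

The square loss behaves differently. Its oracle is the projection of $\sum_j\mathbb E[Y\varphi_j(X)]\varphi_j$ onto $F$. Projecting the empirical version gives an expected squared error of at most $\kappa^2d\,\mathbb EY^2/N$. The distributions of Theorem 2 have $\mathbb EY^2\le C$ when $N\ge d^{3/2}$.

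## 4 Linear classes

In this section, $F$ is a linear space and $\rho(t)=|t|/2$. The critical sample size now depends on the regularity of the conditional density.

**Assumption 3.** There are $s\in[0,1]$ and $\Lambda\ge1$ such that $Y$ has a conditional density $p_x$ given $X=x$, with $p_x\le\Lambda$ and $|p_x(y)-p_x(y')|\le\Lambda|y-y'|^s$ for all $x,y,y'$.

For $s=0$, this only says that the density is bounded. No regularity in $x$ is required.

### 4.1 Lower bound

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $s\in[0,1]$, let $d\ge C$ be even and let $N\ge Cd\log d$. There is $z\in\mathcal H_d$ such that, for $F=\mathcal H_{d/2}+\mathbb Rz$ and every estimator $\hat f$ with values in $L_2$, some distribution $P$ with uniform design satisfies Assumptions 2 and 3, with $\alpha=1/500$ and $\Lambda=1$, and*
$$P^{\otimes N}\Big(\|\hat f-f^*\|_2^2\ge c\Big[\frac dN+d\Big(\frac d{N\log d}\Big)^{2+2s}\Big]\Big)\ge\frac13 .$$

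Thus one regressor added to the histogram dictionary can destroy the rate $d/N$. With $s=0$, the condition $N\gtrsim d^2$ is necessary for linear spans too, up to a factor $\log^2d$.

The proof, in Appendix C, has two ingredients. First, the bin heights act as incidental parameters for the coefficient of $z$, as in panel quantile regression [7, 9]. We make their effect undetectable by the moment matching method of [12, 5]. Second, $z$ is large on one pair of bins, where the output is bimodal. The small uncertainty about the coefficient then moves the oracle from one mode to the other.

### 4.2 The estimator

To match Theorem 3, the estimator must make use of the smoothness of the risk, although the empirical risk is piecewise linear. Define
$$\psi_f(x,y)=\mathbf 1\{y\le f(x)\}-\tfrac12,\qquad b_{f,u}=\ell_{f+u}-\ell_f-\psi_fu .$$
The function $u\mapsto b_{f,u}(x,y)$ is convex and nonnegative.

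Let $J=\lceil\log_2N\rceil$. Take disjoint batches $I_0,I_0'$ of size $\lfloor N/4\rfloor$, and $I_k,I_k'$, $1\le k\le J$, of size $M=\lfloor N/(4J)\rfloor$. Let $f_0$ be an ERM on $I_0$, and put $v_0(u)=P_{I_0'}[\psi_{f_0}u]$. For $k=1,\dots,J$, set
$$
\begin{aligned}
u_k&\in\operatorname*{argmin}_{u\in F}\big\{v_{k-1}(u)+P_{I_k}b_{f_{k-1},u}\big\},\qquad f_k=f_{k-1}+u_k,\\
v_k(u)&=v_{k-1}(u)+P_{I_k'}\big[(\psi_{f_k}-\psi_{f_{k-1}})u\big].
\end{aligned}
$$
If the minimum is not attained, take $u_k=0$. The estimator is $\tilde f=f_J$.

Each step is a linear program, and no knowledge of $\alpha,\kappa,\Lambda,s$ or $\mu$ is used. The criterion is a gradient-corrected surrogate in the spirit of [18]. The update of $v_k$ is the recursive gradient estimate of [15].

### 4.3 Upper bound

**Theorem 4.** *Grant Assumptions 1, 2 and 3, with $F$ linear and $s\in(0,1]$. There is a constant $C$, depending only on $\alpha,\kappa,\Lambda,s$, such that if $N\ge Cd\log^6N$, then with probability at least $0.9$,*
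$$\|\tilde f-f^*\|_2^2\le C\Big[\frac dN+d\Big(\frac{d\log^6N}N\Big)^{2+2s}\Big].$$

The proof is in Appendix D. The case $s=0$ is covered by Theorem 1.

For Lipschitz densities, the rate $d/N$ is attained on every localized basis when $N\gtrsim d^{4/3}\log^8N$. By Theorem 3, it cannot be attained in general when $d\log d\lesssim N\ll(d/\log d)^{4/3}$. The threshold for consistency is $d^{5/4}$, up to logarithms.

## 5 Conclusion

The two guarantees of [8] have different critical sample sizes on localized bases. The excess risk bound extends to $N\gtrsim d\log d$, whereas the $L_2$ bound requires $N\gtrsim d^2$ in the worst case. Smoothness of the noise does not help for convex classes. For linear classes and the absolute loss, a Lipschitz density lowers the exponent from $2$ to $4/3$.

We have not determined the logarithmic factors for linear classes, the rate for densities smoother than Lipschitz, or whether ERM attains the bound of Theorem 4.

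## A Proof of Theorem 1

### A.1 Preliminary inequalities

Let $D(u)=\big(\mathbb E\min(u(X)^2,|u(X)|)\big)^{1/2}$. The function $t\mapsto\min(t,\sqrt t)$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. By Minkowski's inequality, $D$ satisfies the triangle inequality. Moreover, $D(u)\le\|u\|_2$ and $\|u\|_1\le D(u)+D(u)^2$.

Under Assumption 1, $\sum_j\varphi_j^2\le\kappa^2d$, and every $u\in V$ satisfies
$$\|u\|_\infty\le\kappa\sqrt d\max_j|\langle u,\varphi_j\rangle|\le\kappa\sqrt d\,\|u\|_2 .$$
Since $\|u\|_2^2\le\max(1,\|u\|_\infty)D(u)^2$, it follows that
$$\|u\|_2^2\le\max\big(D(u)^2,\ \kappa^2d\,D(u)^4\big),\qquad u\in V.\tag{1}$$

By Assumption 2, for all $t\in\mathbb R$,
$$R_x(f^*(x)+t)-R_x(f^*(x))\ge R_x'(f^*(x);t)+\frac\alpha2\min(t^2,|t|),$$
where $R_x'(\cdot\,;t)$ is the directional derivative. Take $t=(f-f^*)(x)$ with $f\in F$, and integrate. By dominated convergence, the derivative term gives the directional derivative of $R$ at $f^*$ towards $f$, which is nonnegative. Hence
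$$P\mathcal L_f\ge\frac\alpha2D(f-f^*)^2,\qquad f\in F.\tag{2}$$

Finally, let $A\subset\mathcal X\times\mathbb R$ satisfy $P(A\mid X)\le p$, and let $np\ge d\log d$. The variables $\sigma_i\mathbf 1_A(X_i,Y_i)\varphi_j(X_i)$ have variance at most $p$ and are bounded by $\kappa\sqrt d$. Bernstein's maximal inequality [4, Chapter 2] gives
$$\mathbb E\max_j\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_A(X_i,Y_i)\varphi_j(X_i)\Big|\le C\Big(\sqrt{\frac{p\log d}n}+\frac{\sqrt d\log d}n\Big)\le C\sqrt{\frac{p\log d}n}.\tag{3}$$

### A.2 End of the proof

Let $F_r=\{f\in F:P\mathcal L_f\le r^2\}$ and define
$$E(r)=\max_{I\subset\mathcal O^c,\ |I|\ge N/2}\mathbb E\sup_{f\in F_r}\Big|\frac1{|I|}\sum_{i\in I}\sigma_i(f-f^*)(X_i)\Big|,\qquad V_K(r)=\sup_{f\in F_r}\sqrt{\frac KN\operatorname{Var}(\mathcal L_f)} .$$
Theorem 4 of [8] states the following, for a convex class and a convex $L$-Lipschitz loss. If $7|\mathcal O|/3\le K\le N$ and
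$$\max\big(768L\,E(r),\ \sqrt{1536}\,V_K(r)\big)\le r^2,\tag{4}$$
then $P\mathcal L_{\hat f_K}\le r^2$ with probability at least $1-e^{-K/2016}$.

Fix $I$ and put $S=\sum_j\big(|I|^{-1}\sum_{i\in I}\sigma_i\varphi_j(X_i)\big)\varphi_j$. For $u\in V$, the Rademacher average of $u$ equals $\langle S,u\rangle$. Splitting according to whether $|u|\le1$ gives
$$|\langle S,u\rangle|\le\|S\|_2D(u)+\|S\|_\infty D(u)^2 .$$
We have $\mathbb E\|S\|_2^2=d/|I|$, and $\mathbb E\|S\|_\infty\le C\sqrt{d\log d/N}$ by (3). Together with (1) and (2), this yields
$$E(r)\le C\Big(r\sqrt{\frac dN}+r^2\sqrt{\frac{d\log d}N}\Big),\qquad V_K(r)\le C\big(r+\sqrt d\,r^2\big)\sqrt{\frac KN}.$$
If $d\log d/N$ and $dK/N$ are small enough, (4) holds with $r^2$ a large multiple of $\Delta$. Part (b) follows, using (1) and (2) for the $L_2$ bound.

For (a), take $r^2$ to be a large multiple of $d/N$, and let $P_N$ be the empirical measure. Symmetrization and contraction [4, Chapter 11] give
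$$\mathbb E\sup_{f\in F_r}|(P_N-P)\mathcal L_f|\le4L\,E(r)\le r^2/200 .$$
With probability at least $0.99$, the supremum is at most $r^2/2$. Then $P_N\mathcal L_f>0$ whenever $P\mathcal L_f=r^2$. By convexity along segments from $f^*$, the same holds whenever $P\mathcal L_f>r^2$. So every ERM lies in $F_r$, and (1) and (2) conclude the proof. ∎

## B Proof of Theorem 2

### B.1 Construction

Let $\zeta\sim\mathcal N(a,1)$ and $g(z)=\mathbb E\rho(\zeta-z)$. The function $g$ is smooth, $L$-Lipschitz and coercive. Its second derivative is a Gaussian smoothing of the nonzero positive measure $\rho''$, so $g''>0$ everywhere. Choose $a$ so that $g'(0)=0$, and put $\gamma=\min_{[-2,2]}g''>0$.

Number the bins $0,\dots,m$, with $m=d-1$. By the Gilbert–Varshamov bound [14, Lemma 4.7], there is $T\subset\{-1,1\}^m$ with $\log|T|\ge m/8$ and pairwise Hamming distances at least $m/4$. Set
$$\varepsilon=\frac1{100}\sqrt{\frac dN},\qquad H=\frac{\gamma m\varepsilon^2}{8L}.$$
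For $t\in T$, define $P_t$ as follows. On bin $j\ge1$, $Y=2\varepsilon t_j+\zeta$. On bin $0$, $Y=\pm H+\zeta$, with an independent fair sign.

Let $\omega:T\to\{-1,1\}$ be a map, to be chosen later. Let $f_t$ equal $\omega(t)H$ on bin $0$ and $\varepsilon t_j$ on bin $j\ge1$. Take $F=\operatorname{conv}\{f_t:t\in T\}$. The laws $P_t$ do not depend on $\omega$.

### B.2 Deterministic argument

We check that $f_t$ is the oracle under $P_t$. On bin $j\ge1$, the derivative of the conditional risk at $f_t$ is $g'(-\varepsilon t_j)$. It has sign $-t_j$ and absolute value at least $\gamma\varepsilon$. On bin $0$, the derivative has absolute value at most $L$.

For $t'\ne t$, the derivative of $R$ at $f_t$ in the direction $f_{t'}-f_t$ is therefore at least
$$\frac1d\Big(\frac m4\cdot2\gamma\varepsilon^2-2LH\Big)>0 .$$
Since $R$ is convex and differentiable, $f^*=f_t$. On every bin, the second derivative of the conditional risk is at least $\gamma/2$ within distance $1$ of $f_t$. So Assumption 2 holds with $\alpha=\gamma/2$.

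### B.3 Stochastic argument

Draw $t$ uniformly from $T$. The pairwise Kullback–Leibler divergences between the laws $P_t^{\otimes N}$ are at most $8N\varepsilon^2$. By Fano's inequality, any guess of $t$ is correct with probability at most
$$\frac{8N\varepsilon^2+\log2}{m/8}\le\frac1{25}.\tag{5}$$
For $t\ne t'$ we have $\|f_t-f_{t'}\|_2^2\ge\varepsilon^2/2$. Applying (5) to the $f_t$ nearest to $\hat f$ shows that $\|\hat f-f_t\|_2^2\ge\varepsilon^2/8$ with probability at least $24/25$.

Let $(\pi_t)_{t\in T}$ be the posterior distribution. Applied to the posterior mode, (5) gives $\mathbb E\max_t\pi_t\le1/25$. If the $\omega(t)$ are independent fair signs, independent of the data, then
$$\mathbb E\Big|\sum_t\omega(t)\pi_t\Big|\le\Big(\mathbb E\sum_t\pi_t^2\Big)^{1/2}\le\Big(\mathbb E\max_t\pi_t\Big)^{1/2}\le\frac15 .$$
Fix a map $\omega$ for which the expectation over the data is at most $1/5$. The best guess of $\omega(t)$ is then correct with probability $\frac12+\frac12\mathbb E|\sum_t\omega(t)\pi_t|\le\frac35$.

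Guess $\omega(t)$ by the sign of the mean of $\hat f$ on bin $0$. When this guess is wrong, $\|\hat f-f_t\|_2^2\ge H^2/d\ge cd^3/N^2$. The two lower bounds hold together with probability at least $2/5-1/25>1/3$ on average over $t$, and hence for some $t$. ∎

## C Proof of Theorem 3

### C.1 Construction

Write $d=2(m+1)$ and label consecutive pairs of bins $(j,+),(j,-)$, for $0\le j\le m$. Set
$$n=\frac Nd,\quad q=\lceil\log d\rceil,\quad \nu=\frac1{20\sqrt{nq}},\quad \beta=\frac{\nu^{1+s}}4,\quad H=\frac{m\beta^2}4 .$$
Let $z_0=2m\beta$ and $z_j=1$ for $j\ge1$, and let $z=\pm z_j$ on the bin $(j,\pm)$. The elements of $F$ are the functions equal to $t_j\pm\lambda z_j$ on $(j,\pm)$, with $t\in\mathbb R^{m+1}$ and $\lambda\in\mathbb R$.

We first obtain the term $d/N$. Consider $Y=f(X)+\mathcal N(0,1)$, where $f\in F$ has $\lambda=t_0=0$ and $(t_1,\dots,t_m)\in\varepsilon T$. Here $\varepsilon$ and $T\subset\{-1,1\}^m$ are chosen as in Appendix B. These laws satisfy Assumptions 2 and 3, and Fano's inequality gives the lower bound $cd/N$ as in B.3.

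It remains to prove a lower bound $cd\beta^4$, which is of the order of the second term. If $m\beta^2<10^5$, then $d\beta^4\le C\beta^2\le Cd/N$ and there is nothing more to prove. We therefore assume $m\beta^2\ge10^5$.

Let $\phi$ be the standard Gaussian density and $G(y)=\int_0^y\phi$. Put $U(y)=y+2\beta\cos(y/\nu)$, so that
$$U'(y)=1-\tfrac12\nu^s\sin(y/\nu)\in[\tfrac12,\tfrac32],\qquad |U'(y)-U'(y')|\le|y-y'|^s .$$
For $\theta\in\mathbb R^m$, define $P_\theta$ by giving $P_\theta(Y\le y\mid X)-\frac12$ on each bin:

- on $(j,+)$, $j\ge1$, it is $G(U(y))$;
- on $(j,-)$, $j\ge1$, it is $G(y-\theta_j)$;
- on $(0,\pm)$, it is $G_0(y)=\frac12\big(G(y-H)+G(y+H)\big)$.

We have $\phi\le0.4$ and $|\phi'|\le1/4$. Hence all the densities are bounded by $0.6$. For $|y-y'|\le1$, their increments are at most $\frac9{16}|y-y'|+0.4|y-y'|^s\le|y-y'|^s$. So Assumption 3 holds with $\Lambda=1$.

For $\omega\in\{-1,1\}$, define a prior $\Pi_\omega$ by $\theta_j=2\pi\nu S_j$. The $S_j$ are independent, and each is distributed as $\mathrm{Bin}(2q,\frac12)-q$ conditioned on $(-1)^{S_j}=\omega$. Their law is symmetric, and $|\theta_j|\le2\pi\nu q\le1$ because $n\ge q$.

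The variables $G(\theta_j/2)$ are centred and bounded by $1/2$. By Chebyshev's inequality, the event
$$\mathcal E=\Big\{\Big|\sum_{j=1}^mG(\theta_j/2)\Big|\le\frac{m\beta}{50}\Big\}$$
satisfies $\Pi_\omega(\mathcal E^c)\le625/(m\beta^2)\le0.01$.

### C.2 Deterministic argument

**Lemma 1.** *Let $\theta\in\mathcal E$ belong to the support of $\Pi_\omega$. Then $P_\theta$ satisfies Assumption 2 with $\alpha=1/500$, and on the bin $(0,+)$ we have $-\omega f^*\in[H-2,H+2]$.*

**Proof.** The risk is convex and differentiable in $(t,\lambda)$, so it suffices to find a stationary point. The derivative of $R_x$ at $y$ is $P_\theta(Y\le y\mid X=x)-\frac12$.

Fix $\lambda$. Since $G_0$ is odd, the derivative in $t_0$ vanishes at $t_0=0$. For $j\ge1$, the derivative in $t_j$ vanishes when $U(t_j+\lambda)=-(t_j-\lambda-\theta_j)$. With $w_j=t_j+\lambda$, this reads
$$w_j+\beta\cos(w_j/\nu)=\theta_j/2+\lambda .\tag{6}$$
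Equation (6) has a unique solution, which is continuous in $\lambda$. It gives $U(w_j)=\theta_j/2+\lambda+\beta\cos(w_j/\nu)$. At this point, the derivative of the risk in $\lambda$ is $2\Psi(\lambda)/d$, where
$$\Psi(\lambda)=z_0G_0(\lambda z_0)+\sum_{j=1}^mG(U(w_j)).$$

Suppose that $|\lambda|\le\beta/4$. By (6), $|w_j-\pi\nu S_j|\le5\beta/4\le5\nu/16$, so $\omega\cos(w_j/\nu)\ge3/4$. Therefore
$$\omega\big(U(w_j)-\theta_j/2\big)\in[\beta/2,\ 5\beta/4].$$
The numbers $w_j$, $U(w_j)$ and $\theta_j/2$ lie in $[-1,1]$, where $0.24\le\phi\le0.4$. Since $\theta\in\mathcal E$, we obtain
$$0.1\,m\beta\le\omega\sum_{j=1}^mG(U(w_j))\le0.52\,m\beta .$$

Now take $\lambda=-\omega y/z_0$ with $y\in[H-2,H+2]$. Then $|\lambda|\le2H/z_0=\beta/4$, so
$$0.1-2G_0(y)\le\frac{\omega\Psi(\lambda)}{m\beta}\le0.52-2G_0(y).$$
We have $2G_0(H-2)\le\frac12-G(2)<0.03$ and $2G_0(H+2)\ge2G(2)>0.95$. Thus $\Psi$ vanishes for some $y\in[H-2,H+2]$, and this gives an oracle with the stated value.

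It remains to bound the density within distance $1$ of $f^*$.

- On $(0,\pm)$, $f^*$ is within distance $2$ of $H$ or $-H$.
- On $(j,+)$, $|f^*|=|w_j|\le1$. Also $|U|\le3$ on $[-2,2]$, and $U'\ge1/2$.
- On $(j,-)$, $|f^*-\theta_j|=|U(w_j)|\le1$.

In each case the density is at least $\phi(3)/2>1/500$. The oracle is unique by (2). ∎

### C.3 Stochastic argument

**Lemma 2.** *The two mixtures $\int P_\theta^{\otimes N}d\Pi_\omega(\theta)$, $\omega=\pm1$, are at total variation distance at most $0.02$.*

**Proof.** Let $n_j$ be the number of design points in the bin $(j,-)$. By Chernoff's bound, $\max_jn_j\le2n$ outside an event of probability at most $me^{-n/3}\le0.01$. Condition on such a design.

Both mixtures are then products over the bins, and they differ only on the bins $(j,-)$ with $j\ge1$ and $n_j\ge1$. On such a bin, the normalized sum of the outputs is sufficient for $\theta_j$. Its law is $\mathcal N(aS_j,1)$, with $a=2\pi\nu\sqrt{n_j}$.

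Each parity class has binomial probability $1/2$. The difference between the two mixture densities of this statistic is therefore
$$2\cdot4^{-q}\sum_{i=0}^{2q}(-1)^{i-q}\binom{2q}i\phi\big(y-a(i-q)\big).$$
The sum is a finite difference of order $2q$ and step $a$, so its $L_1(\mathbb R)$ norm is at most $a^{2q}\int|\phi^{(2q)}|$. The ratio $\phi^{(2q)}/\phi$ is a Hermite polynomial with Gaussian second moment $(2q)!$. Hence $\int|\phi^{(2q)}|\le\sqrt{(2q)!}\le(2q)^q$.

The total variation distance on this bin is thus at most
$$(a^2q/2)^q\le(4\pi^2\nu^2nq)^q=(\pi^2/100)^q\le e^{-2q}\le d^{-2}.$$
Summing over the bins gives a total of at most $0.01+1/d\le0.02$. ∎

### C.4 End of the proof

Draw $\omega$ uniformly, and then $\theta\sim\Pi_\omega$. Let $-\hat\omega$ be the sign of the mean of $\hat f$ on $(0,+)$. By Lemma 2, $\hat\omega\ne\omega$ with probability at least $0.49$. So the event $\{\hat\omega\ne\omega\}\cap\mathcal E$ has probability at least $0.48$.

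Hence there are $\omega$, and $\theta\in\mathcal E$ in the support of $\Pi_\omega$, such that $P_\theta^{\otimes N}(\hat\omega\ne\omega)\ge0.48$. When $\hat\omega\ne\omega$, Lemma 1 gives
$$\|\hat f-f^*\|_2^2\ge(H-2)^2/d\ge cd\beta^4 .\qquad∎$$

## D Proof of Theorem 4

Put $\delta^2=d\log^6N/N$. By taking the constant in the hypothesis large, we may assume that $\delta$ is as small, and $N$ as large, as needed.

The proof compares $f_k$ with a point $g_k$ obtained by linearizing the estimating equation at $f^*$. This point is uniformly close to $f^*$, so the risk is nearly quadratic around it. We show that $D(f_k-g_k)$ is bounded by a radius that halves at each step, until it reaches the order $\delta^{1+s}$.

On $F$, consider the inner product
$$\langle u,w\rangle_*=\mathbb E\big[p_X(f^*(X))\,u(X)w(X)\big].$$
Assumption 2 and the continuity of $p_x$ give $p_x\ge\alpha$ within distance $1$ of $f^*(x)$. In particular, $\langle u,u\rangle_*\ge\alpha\|u\|_2^2$. For $u\in V$, let
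$$Z_k(u)=v_k(u)-P[\psi_{f_k}u]=(P_{I_0'}-P)[\psi_{f_0}u]+\sum_{l=1}^k(P_{I_l'}-P)\big[(\psi_{f_l}-\psi_{f_{l-1}})u\big].\tag{7}$$
Order the batches as $I_0,I_0',I_1,I_1',\dots$. For fixed $u$, each term of (7) is a centred average of i.i.d. variables, conditionally on the earlier batches.

Define $h_k\in F$ by $\langle h_k,u\rangle_*=-Z_k(u)$ for all $u\in F$, and set $g_k=f^*+h_k$.

We also use Knight's identity [11]. With $A_t=\{0<y-f(x)\le t\}$ and $A_t'=\{-t\le y-f(x)\le0\}$, it reads
$$b_{f,u}=\int_0^\infty\big(\mathbf 1_{A_t}\mathbf 1\{u>t\}+\mathbf 1_{A_t'}\mathbf 1\{-u>t\}\big)\,dt .\tag{8}$$

### D.1 Deterministic argument

**Lemma 3.** *Let $(64\Lambda/\alpha)\delta^{1+s}\le r\le1/2$. Suppose that $\|h_{k-1}\|_\infty\le\delta$, that $D(f_{k-1}-g_{k-1})\le r$, and that*
$$\Gamma:=\sup_{u\in V:\ D(u)\le2r}\big|(P_{I_k}-P)b_{f_{k-1},u}\big|\le\frac{\alpha r^2}{300}.$$
*Then the minimum defining $u_k$ is attained, and $D(f_k-g_{k-1})\le r/4$.*

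**Proof.** We drop the index $k-1$. The criterion to be minimized is
$$Q(u)=R(f+u)-R(f)+Z(u)+(P_{I_k}-P)b_{f,u}.$$
Let $u^\circ=g-f$, and let $e\in F$ satisfy $D(e)=r/4$. Both $D(u^\circ)$ and $D(u^\circ+e)$ are at most $2r$. Hence
$$Q(u^\circ+e)-Q(u^\circ)\ge Pb_{g,e}+P[\psi_ge]+Z(e)-2\Gamma .$$

Since $\|h\|_\infty\le1/2$, we have $p_x\ge\alpha$ within distance $1/2$ of $g(x)$. By (8),
$$Pb_{g,e}\ge\alpha\,\mathbb E\int_0^{|e(X)|}\min(t,\tfrac12)\,dt\ge\frac\alpha4D(e)^2=\frac{\alpha r^2}{64}.$$
As $F$ is linear, $P[\psi_{f^*}e]=0$. The definition of $h$ then gives
$$P[\psi_ge]+Z(e)=\mathbb E\Big[e(X)\int_0^{h(X)}\big(p_X(f^*(X)+t)-p_X(f^*(X))\big)dt\Big].$$
The absolute value of this term is at most $\Lambda\delta^{1+s}\|e\|_1\le\Lambda\delta^{1+s}r/2\le\alpha r^2/128$. Therefore
$$Q(u^\circ+e)-Q(u^\circ)\ge\alpha r^2\Big(\frac1{128}-\frac1{150}\Big)>0 .$$

The function $Q$ is convex, so $Q(u^\circ+e)>Q(u^\circ)$ also holds when $D(e)>r/4$. The set $\{e\in F:D(e)\le r/4\}$ is compact by (1). Hence $Q$ attains its minimum, and every minimizer $u$ satisfies $D(u-u^\circ)\le r/4$. ∎

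### D.2 Stochastic argument

The first lemma bounds the linearized errors in supremum norm.

**Lemma 4.** *With probability at least $0.99$, $\max_{k\le J}\|h_k\|_\infty\le\delta$.*

**Proof.** Define $a_j\in F$ by $\langle a_j,u\rangle_*=\langle\varphi_j,u\rangle$ for all $u\in F$. These functions are deterministic, with $\|a_j\|_2\le1/\alpha$ and $\|a_j\|_\infty\le\kappa\sqrt d/\alpha$. Moreover, $\langle h_k,\varphi_j\rangle=-Z_k(a_j)$.

Apply Bernstein's inequality conditionally to each term of (7) with $u=a_j$. Take a union bound over the $d(J+1)$ resulting terms. With probability at least $0.99$, all of them are bounded in absolute value by
$$C\Big(\sqrt{\frac{\log N}M}+\frac{\sqrt d\log N}M\Big)\le\frac{C\log N}{\sqrt N}.$$
Then $\|h_k\|_\infty\le\kappa\sqrt d\max_j|Z_k(a_j)|\le C\sqrt{d/N}\log^2N\le\delta$. ∎

The second lemma controls $\Gamma$ at radii that may be far smaller than $\sqrt{d/N}$.

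**Lemma 5.** *Fix a function $f$ and a batch $I$ of size $M$. Let $0<\varepsilon\le1/6$ and $d\log d/M\le\eta\le r\le1$. Then*
$$\sup_{u\in V:\ D(u)\le r}|(P_I-P)b_{f,u}|\le C(\varepsilon r^2+\eta^2)+W,$$
*where $W\ge0$ satisfies*
$$\mathbb EW\le\frac{Cr^2}{\varepsilon^2}\sqrt{\frac{d\log d}M}\Big(\frac1{\sqrt\eta}+\log d\Big),$$
*and $C$ depends only on $\kappa$ and $\Lambda$.*

**Proof.** The two terms of (8) are handled in the same way, so we treat the first. Note that $P(A_t\mid X)\le\Lambda\min(t,1)$. By (1), $\|u\|_\infty\le\kappa^2d$, so the levels $t>\kappa^2d$ do not contribute.

*Small levels.* The levels $t\le\eta$ contribute at most
$$\eta\big(P_I(A_\eta)+P(A_\eta)\big)\le2\Lambda\eta^2+\eta\,|(P_I-P)(A_\eta)| .$$
The last term has expectation at most $\eta\sqrt{\Lambda\eta/M}\le r^2\sqrt{\Lambda/(\eta M)}$. We include it in $W$.

*Splitting $u$.* Fix $t\in[\eta,\kappa^2d]$ and let $a=\varepsilon t/(\kappa\sqrt d)$. Let $u^\flat$ be obtained by clipping the coefficients of $u$ in the basis $(\varphi_j)$ to $[-a,a]$, and let $u^\sharp=u-u^\flat$. Then $\|u^\flat\|_\infty\le\varepsilon t$.

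Write $|w|_1$ for the $\ell_1$ norm of the coefficients of $w\in V$. Wherever a coefficient of $u^\sharp$ is nonzero, the coefficient of $u^\flat$ has the same sign and absolute value $a$. Hence
$$a|u^\sharp|_1=\langle u^\sharp,u^\flat\rangle=\mathbb E\big[uu^\flat-(u^\flat)^2\big]\le\mathbb E\min(u^2,t|u|)\le\max(1,t)\,r^2 .$$
This gives
$$|u^\sharp|_1\le B_t:=\frac{\kappa\sqrt d\,r^2}{\varepsilon\min(t,1)}.$$

*Bracketing.* Let $\chi^+$ and $\chi^-$ be the continuous nondecreasing functions that rise linearly from $0$ to $1$ on $[(1-2\varepsilon)t,(1-\varepsilon)t]$ and on $[(1+\varepsilon)t,(1+2\varepsilon)t]$ respectively, and are constant elsewhere. Both vanish at $0$ and are $1/(\varepsilon t)$-Lipschitz. Since $|u-u^\sharp|\le\varepsilon t$,
$$\chi^-(u^\sharp)\le\mathbf 1\{u>t\}\le\chi^+(u^\sharp),\qquad(\chi^+-\chi^-)(u^\sharp)\le\mathbf 1\{|u-t|\le3\varepsilon t\}.$$
Consequently,
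$$\big|(P_I-P)[\mathbf 1_{A_t}\mathbf 1\{u>t\}]\big|\le P\big(A_t\cap\{|u-t|\le3\varepsilon t\}\big)+W_t,\tag{9}$$
where
$$W_t=\max_\pm\ \sup_{w\in V:\ |w|_1\le B_t}\big|(P_I-P)[\mathbf 1_{A_t}\chi^\pm(w)]\big| .$$

*Integration.* For fixed $x$, the set of $t>0$ with $|u(x)-t|\le3\varepsilon t$ has length at most $8\varepsilon|u(x)|$ and lies in $[0,2|u(x)|]$. The first term on the right of (9) therefore has integral at most $16\Lambda\varepsilon D(u)^2\le16\Lambda\varepsilon r^2$.

For the second term, symmetrization, contraction and (3) give
$$\mathbb EW_t\le\frac{CB_t}{\varepsilon t}\sqrt{\frac{\min(t,1)\log d}M}\le\frac{Cr^2}{\varepsilon^2\,t\sqrt{\min(t,1)}}\sqrt{\frac{d\log d}M}.$$
Integrating over $[\eta,\kappa^2d]$ gives the stated bound on $\mathbb EW$. ∎

### D.3 End of the proof

*Increments of $h_k$.* Put $h_{-1}=0$, $Z_{-1}=0$ and $\psi_{f_{-1}}=0$. For $u=h_k-h_{k-1}$,
$$\alpha\|u\|_2^2\le-(Z_k-Z_{k-1})(u)\le\|u\|_2\Big(\sum_j(Z_k-Z_{k-1})(\varphi_j)^2\Big)^{1/2}.$$
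Let $\mathbb E_k$ denote the expectation over the batch $I_k'$, given the earlier batches. Since $\sum_j\varphi_j^2\le\kappa^2d$,
$$\mathbb E_k\|h_k-h_{k-1}\|_2^2\le\frac{\kappa^2d}{\alpha^2|I_k'|}\,P(\psi_{f_k}-\psi_{f_{k-1}})^2 .\tag{10}$$

*Initialization.* Apply Theorem 1(a) and (2) to $f_0$, and apply (10) with Markov's inequality to $h_0$. There is a constant $C_0$ such that, with probability at least $0.98$, both $\|h_0\|_2$ and $D(f_0-g_0)$ are at most $C_0\sqrt{d/N}$.

For a constant $C_1\ge\max(1,64\Lambda/\alpha)$ chosen below, define
$$r_k=\max\big(2^{-k}C_0\sqrt{d/N},\ C_1\delta^{1+s}\big).$$
Then $r_k\ge r_{k-1}/2$. For $\delta$ small enough, we also have $C_1\delta^2\le r_k\le1/2$.

*One step.* Fix $k\ge1$ and write $r=r_{k-1}$. Condition on the batches up to $I_{k-1}'$, and suppose that $\|h_{k-1}\|_\infty\le\delta$ and $D(f_{k-1}-g_{k-1})\le r$.

Apply Lemma 5 with radius $2r$ and $\eta=\delta^2$. Choose $\varepsilon$ small and $C_1$ large, depending only on $\alpha,\kappa,\Lambda$, so that the deterministic term is at most $\alpha r^2/600$. Since $\sqrt{d\log d/M}\le C\delta/\log^2N$, Markov's inequality gives
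$$\mathbb P\Big(W>\frac{\alpha r^2}{600}\Big)\le\frac C{\log N}\Big(\frac1{\log N}+\delta\Big)\le\frac1{100J}.$$
Outside this event, Lemma 3 yields $D(f_k-g_{k-1})\le r/4$. In particular $D(u_k)\le2r\le1$, so
$$P(\psi_{f_k}-\psi_{f_{k-1}})^2\le\Lambda\|u_k\|_1\le4\Lambda r .$$
By (10) and Markov's inequality, the conditional probability that $\|h_k-h_{k-1}\|_2>r/4$ is then at most
$$\frac{Cd}{Mr}\le\frac{Cd}{M\delta^2}\le\frac C{\log^5N}\le\frac1{100J}.$$
Thus, with conditional probability at least $1-1/(50J)$,
$$\|h_k-h_{k-1}\|_2\le r_{k-1}/4,\qquad D(f_k-g_k)\le r_{k-1}/2\le r_k .\tag{11}$$

*Conclusion.* Combine Lemma 4, the initialization, and a union bound over the first step at which (11) fails. With probability at least $0.95$, the initial bounds hold and (11) holds for all $1\le k\le J$.

Since $2^{-J}C_0\sqrt{d/N}\le1/N\le\delta^2$, we have $r_J=C_1\delta^{1+s}$. Summing the increments in (11), and applying (1) to $f_J-g_J$, gives
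$$\|h_J\|_2\le C\big(\sqrt{d/N}+J\delta^{1+s}\big),\qquad\|f_J-g_J\|_2^2\le C\big(\delta^{2+2s}+d\delta^{4+4s}\big).$$
Hence
$$\|\tilde f-f^*\|_2^2\le C\Big(\frac dN+J^2\delta^{2+2s}+d\delta^{4+4s}\Big).$$
It remains to absorb the middle term. If $d\le N^{2/3}$, it is at most $C(d/N)N^{-s/3}\log^{14}N\le Cd/N$. If $d>N^{2/3}$, then $d\delta^{2+2s}\ge d\delta^4\ge\log^{12}N\ge J^2$, so it is at most the last term. ∎
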